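# Pointwise convex regularization of the planar Calderón problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study electrical impedance tomography in the plane for a conductivity whose values lie in a known set. The regularization term is a pointwise convex penalty, such as the multi-bang penalty or the squared $L^2$ norm with box constraints; no total variation or smoothness term is added. The forward operator is not weakly closed, so standard regularization theory does not apply. We identify all limits of the regularized solutions and show that the method converges if and only if the identity is the only minimizer of an explicit energy of quasiconformal maps. For three materials with Lipschitz interfaces, this is equivalent to a linear condition on the true conductivity, and a modified multi-bang penalty extends the equivalence to any number of materials. Two materials are always recovered, however rough their arrangement. For materials $u_1<u_2<u_3$, a disc of $u_3$ inside $u_2$ is recovered exactly when $u_3\le u_1+2u_2$, and a polygon never is. No penalty that depends only on the distribution of values recovers every three-material conductivity.

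## 1 Introduction

Let $\Omega\subset\mathbb R^2=\mathbb C$ be a bounded, simply connected Lipschitz domain. We consider the reconstruction of a conductivity $\sigma^\dagger$ from a noisy version $y^\delta$ of its Neumann-to-Dirichlet map $N(\sigma^\dagger)$, given that $\sigma^\dagger$ only takes the values $0<u_1<\dots<u_d$. The multi-bang regularization of Clason and Do [5] uses this information by minimizing
$$
\mathcal T_\alpha(\sigma)=\tfrac12\|N(\sigma)-y^\delta\|_Y^2+\alpha\,\mathcal G(\sigma),\qquad \mathcal G(\sigma)=\int_\Omega g(\sigma(x))\,dx, \tag{1.1}
$$
over $u_1\le\sigma\le u_d$. Here $g$ is the piecewise affine interpolant of $t^2/2$ at the $u_i$.

For weakly closed linear problems, it is shown in [5] that the kinks of $g$ turn weak convergence of the regularized solutions into strong convergence. Impedance tomography is named there as an application that would become accessible after adding a total variation penalty. We ask whether that addition is needed: for which conductivities does (1.1) converge by itself, and what does it compute for the others?

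The difficulty is that oscillating scalar conductivities can imitate anisotropic ones, and boundary data determine the latter only up to a change of variables. The data are thus matched arbitrarily well by laminated, deformed copies of $\sigma^\dagger$, and only the penalty can choose among them. A deformation lowers the penalty by shrinking expensive regions, but raises it through the lamination it requires. We compute this balance exactly and obtain the following results.

1. For every measurable $\sigma^\dagger$ with admissible values, the limits of (1.1) correspond to the minimizers of an explicit energy of quasiconformal maps. This gives a necessary and sufficient condition for convergence (Theorem 3.2).
2. Two materials are recovered without any regularity assumption (Corollary 3.3).
3. For three materials with Lipschitz interfaces, convergence is equivalent to a linear condition on $g(\sigma^\dagger)$. The same holds for any number of materials if $g$ interpolates $t+\beta/t$ instead of $t^2/2$ (Theorem 4.1).
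4. Discs are recovered exactly up to an explicit contrast (Theorem 6.1). Corners inside an intermediate material prevent convergence at every contrast (Theorem 6.4), but the error is exponentially small in the reciprocal contrast (Theorem 5.1).
5. For three or more materials, no pointwise penalty, convex or not, recovers all polygonal conductivities. This remains so if the exact volume fractions are known (Theorem 6.6).

The analysis includes box-constrained $L^2$ Tikhonov regularization, which turns out to fail on an open dense set of continuous conductivities (Corollary 6.5).

We now place these results in the literature. The multi-bang penalty originates in [7, 8] and was combined with total variation for diffusion coefficients in [6]. The convergence proofs for Tikhonov regularization of impedance tomography that we know of use penalties whose sublevel sets are compact in $L^1$ [13, 14, 21, 23]. Such compactness characterizes *uniform* stability [12], whereas our question concerns convergence at a given $\sigma^\dagger$.

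The role of homogenization in impedance tomography goes back to Kohn and Vogelius [16]; see also [1, 9, 11, 22]. The closest work is that of Rondi [23, Examples 2.5 and 2.11], who combines homogenization with changes of variables to show nonexistence and instability for unpenalized least squares. We use the same mechanism and determine which limit a penalty selects. Kolehmainen, Lassas and Ola [17] select among equivalent conductivities by a different principle, the smallest maximal anisotropy. Bounds on two-phase volume fractions from boundary data are given in [15]. Our main external tool is the uniqueness theorem of Astala, Lassas and Päivärinta [4].

Section 2 introduces the penalties and computes the cost of anisotropy. Section 3 identifies the limits of the regularized solutions, and Section 4 derives the linear criterion for strong convergence. Section 5 estimates the error that remains when convergence fails. Section 6 treats discs, corners and general pointwise penalties.

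## 2 Multi-bang penalty and the cost of anisotropy

Let $V\subset(0,\infty)$ be a compact set of admissible values with $u_-:=\min V<u_+:=\max V$. Values in $V\cap(u_-,u_+)$ are called *intermediate*. We consider two generating functions,
$$
\text{(Q)}\quad h(t)=\tfrac12t^2,\qquad\qquad \text{(R)}\quad h(t)=t+\beta/t\quad(\beta>0).
$$
Let $g:[u_-,u_+]\to(0,\infty)$ equal $h$ on $V$ and be affine across each gap of $V$. Then $g$ is convex and continuous. In case (Q), a finite $V$ gives the multi-bang penalty of [5], and $V=[u_-,u_+]$ gives the $L^2$ penalty.

Call $s\le s'$ in $V$ *neighbors* if $(s,s')\cap V=\emptyset$; the case $s=s'$ is allowed. In case (Q), let $P$ be the set of triples
$$
(a,b,c)=\tfrac12\big(u_-+s+s',\ \ u_-ss',\ \ u_-s+u_-s'+ss'\big)
$$
for all neighbors $s\le s'$. In case (R), let $P=\{(1,\beta,0)\}$. In both cases $P$ is compact and $a,b>0$ on $P$. For $v\in V$ and $K\ge1$, define
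$$
\varphi(v,K):=\max_{(a,b,c)\in P}\Big[\Big(av+\frac bv\Big)K-c\Big],\qquad K_v:=\frac{u_-+u_+}{v+u_-u_+/v}. \tag{2.1}
$$
We will see that $\varphi(v,K)$ is the least penalty needed to imitate a matrix with eigenvalues $vK$ and $v/K$. Note that $K_v\ge1$, with equality exactly for $v=u_\pm$.

For intermediate $v$, let $v':=\inf\{t\in V:t>v\}$ and set
$$
\kappa(v):=g(v)+c(v),\qquad c(v):=\begin{cases}\frac12(u_-v+u_-v'+vv')&\text{in case (Q)},\\ 0&\text{in case (R)}.\end{cases}
$$
The function $c(\cdot)$ is nonnegative and nondecreasing. In case (Q), we have $\kappa(v)=\frac12(v+u_-)(v+v')$.

**Lemma 2.1.**

(i) *For $(a,b,c)\in P$ and $t\in[u_-,u_+]$, we have $at+b/t-c\le g(t)$.*

(ii) *For $v\in V$ and $1\le K\le K_v$, there is a probability measure $\mu$ on $V$ with at most three atoms such that*
$$
\int t\,d\mu=vK,\qquad\int t^{-1}d\mu=K/v,\qquad\int g\,d\mu=\varphi(v,K).
$$

(iii) *We have $\varphi(v,1)=g(v)$ for $v\in V$. If $v$ is intermediate, the convex function $\varphi(v,\cdot)$ has right derivative $\kappa(v)$ at $1$.*

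*Proof.* (i) Write $\ell(t)=at+b/t-c$. In case (R), $\ell=h$. In case (Q),
$$
h(t)-\ell(t)=\frac{(t-u_-)(t-s)(t-s')}{2t}, \tag{2.2}
$$
which is nonnegative on $V$. Since $\ell$ is convex, $\ell\le g$ also holds in the gaps.

(ii) If $v=u_-$, then $K=1$ and we take $\mu=\delta_v$. Otherwise, set $(m,r)=(vK,K/v)$. Let $\iota$ be the continuous decreasing function that equals $1/t$ on $V$ and is affine across the gaps.

The condition $K\le K_v$ reads $m+u_-u_+r\le u_-+u_+$. Thus $(m,r)$ lies on or below the line through the endpoints of the graph of $\iota$. Since $r\ge1/u_+$, it follows that $u_-<m\le u_+$. Moreover, $r\ge\iota(v)\ge\iota(m)$.

The line through $(u_-,1/u_-)$ and $(m,r)$ therefore meets the graph of $\iota$ at some abscissa in $[m,u_+]$. Hence $(m,r)$ is a convex combination of the points $(t,1/t)$, $t\in\{u_-,s,s'\}$, for some neighbors $s\le s'$. This defines $\mu$. By (i), $\int g\,d\mu\ge am+br-c$ on $P$, and equality holds for the triple belonging to $s,s'$.

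(iii) Case (R) is immediate. In case (Q), the first claim follows from (2.2) with $s=s'=v$. The right derivative of the maximum in (2.1) is the largest slope $av+b/v=g(v)+c$ among the triples with $\ell(v)=g(v)$. By (2.2), these are the triples with $v\in\{s,s'\}$. Among them, $c$ is largest for $(s,s')=(v,v')$. ∎

## 3 Multi-bang regularization

Let $X=\{\sigma\in L^\infty(\Omega):u_-\le\sigma\le u_+\}$, and let $\mathcal M\supset X$ be the set of measurable symmetric matrix fields with eigenvalues in $[u_-,u_+]$. For $A\in\mathcal M$, we regard the Neumann-to-Dirichlet map $N(A)$ of $\operatorname{div}(A\nabla\,\cdot\,)$ as an operator on the mean-free functions in $L^2(\partial\Omega)$. The norm $\|\cdot\|_Y$ may be the operator norm or the Hilbert–Schmidt norm.

We use the following standard properties of $H$-convergence; see, e.g., [2, Chapter 1].

* **(H1)** $H$-convergence is local, and it makes $\mathcal M$ a compact metrizable space.
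* **(H2)** If $\sigma_n\in X$ $H$-converges to $A$, and $\sigma_n\rightharpoonup m$ and $1/\sigma_n\rightharpoonup r$ weakly-$*$, then $r^{-1}I\le A\le mI$ almost everywhere.
* **(H3)** For a periodic function $s$ with values in $[u_-,u_+]$ and a unit vector $e$, the laminates $s(n\,x\cdot e)$ $H$-converge to a constant matrix. Its eigenvalue in direction $e$ is the harmonic mean of $s$, and the other eigenvalue is the arithmetic mean.
* **(H4)** If $A_n,B_n\in\mathcal M$, $A_n$ $H$-converges to $A$, and $\|A_n-B_n\|_{L^1}\to0$, then $B_n$ $H$-converges to $A$. This follows from Meyers' gradient estimate.

A *deformation* is a homeomorphism $F$ of $\overline\Omega$ that fixes $\partial\Omega$ pointwise and is quasiconformal in $\Omega$. We write
$$
|DF|=|\partial F|+|\bar\partial F|,\qquad J_F=|\partial F|^2-|\bar\partial F|^2,\qquad K_F=|DF|^2/J_F .
$$
Then $F-\mathrm{id}\in H_0^1(\Omega;\mathbb C)$ and $J_F>0$ almost everywhere. Both $F$ and $F^{-1}$ preserve null sets, and the change of variables formula holds [3, Chapter 3]. In particular, $\int_\Omega J_F=|\Omega|$. The quantity
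$$
\mathcal D(F):=\int_\Omega(K_F-1)J_F=2\int_\Omega|\bar\partial F|\,|DF|
$$
vanishes only for $F=\mathrm{id}$, since a holomorphic function in $H^1_0$ is zero. The push-forward of a scalar conductivity is $F_*\sigma=(\sigma\,DF\,DF^T/J_F)\circ F^{-1}$. Its eigenvalues at $F(x)$ are $\sigma(x)K_F(x)$ and $\sigma(x)/K_F(x)$.

We need two results on the forward operator.

* **(N1)** $N:\mathcal M\to Y$ is continuous with respect to $H$-convergence [22, Theorem 3.2].
* **(N2)** For $A\in\mathcal M$ and $\sigma\in X$, we have $N(A)=N(\sigma)$ if and only if $A=F_*\sigma$ for a deformation $F$ [4, Theorem 1]; see also [23, Theorem 2.1].

The reference for (N1) treats the operator norm. The Hilbert–Schmidt case follows because the $k$-th singular value of $N(A)$ is $O(1/k)$ uniformly on $\mathcal M$. Indeed, $N(A)$ factors through the embeddings $L^2\subset H^{-1/2}$ and $H^{1/2}\subset L^2$ on $\partial\Omega$.

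From now on, $\sigma^\dagger:\Omega\to V$ is measurable and $y^\dagger=N(\sigma^\dagger)$. Let $\mathcal Q$ be the set of deformations with $K_F(x)\le K_{\sigma^\dagger(x)}$ almost everywhere, and define
$$
\mathcal E(F):=\int_\Omega\varphi(\sigma^\dagger,K_F)\,J_F\,dx,\qquad\mathcal E_*:=\inf_{F\in\mathcal Q}\mathcal E(F). \tag{3.1}
$$
Note that $\mathcal E(\mathrm{id})=\mathcal G(\sigma^\dagger)$.

**Proposition 3.1 (Relaxation).**

(i) *Let $\sigma_n\in X$ satisfy $N(\sigma_n)\to y^\dagger$. Along a subsequence, $\sigma_n$ $H$-converges to $F_*\sigma^\dagger$ for some $F\in\mathcal Q$, and $\lim\mathcal G(\sigma_n)\ge\mathcal E(F)$. If equality holds, then*
$$
\sigma_n\rightharpoonup(\sigma^\dagger K_F)\circ F^{-1},\qquad1/\sigma_n\rightharpoonup(K_F/\sigma^\dagger)\circ F^{-1}. \tag{3.2}
$$

(ii) *For every $F\in\mathcal Q$, there are $V$-valued $\sigma_n$ that $H$-converge to $F_*\sigma^\dagger$ and satisfy $N(\sigma_n)\to y^\dagger$ and $\mathcal G(\sigma_n)\to\mathcal E(F)$.*

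*Proof.* (i) Pass to a subsequence that $H$-converges and along which $\sigma_n$, $1/\sigma_n$ and $g(\sigma_n)$ have weak-$*$ limits $m$, $r$ and $\bar g$. By (N1) and (N2), the $H$-limit is $F_*\sigma^\dagger$ for a deformation $F$. Write $v=\sigma^\dagger\circ F^{-1}$ and $K=K_F\circ F^{-1}$. From (H2) and the inequality $t+u_-u_+/t\le u_-+u_+$ on $[u_-,u_+]$, we get
$$
m\ge vK,\qquad r\ge K/v,\qquad m+u_-u_+r\le u_-+u_+. \tag{3.3}
$$
Hence $K\le K_v$, that is, $F\in\mathcal Q$.

Pass to the limit in Lemma 2.1(i) for a countable dense subset of $P$. With $\epsilon=\min_P\min\{a,b\}>0$, this gives
$$
\bar g\ge\max_P(am+br-c)\ge\varphi(v,K)+\epsilon\,(m-vK)+\epsilon\,(r-K/v)
$$
almost everywhere. Integration and a change of variables prove the remaining claims.

(ii) Let $M$ be the compact set of symmetric matrices with eigenvalues $vK$ and $v/K$, where $v\in V$ and $1\le K\le K_v$. The function $\Phi(A)=\varphi(v,K)$ is continuous on $M$. By Lemma 2.1(ii) and (H3), each constant $A\in M$ is the $H$-limit of $V$-valued laminates $\sigma_n$ with $g(\sigma_n)\rightharpoonup\Phi(A)$. By (H1), the same holds for every $M$-valued field that is constant on the cells of a square grid.

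The field $F_*\sigma^\dagger$ is an $L^1$ limit of such fields: take cell averages and replace each by a nearest point of $M$. Using (H4), metrizability and a diagonal sequence, we obtain $V$-valued $\sigma_n$ that $H$-converge to $F_*\sigma^\dagger$ and satisfy
$$
\mathcal G(\sigma_n)\to\int_\Omega\Phi(F_*\sigma^\dagger)=\mathcal E(F).
$$
The data converge by (N1) and (N2). ∎

Since $X$ is not $H$-closed, we cannot assume that (1.1) has a minimizer, and we use approximate minimizers as in [10]. Let $\|y^{\delta_n}-y^\dagger\|_Y\le\delta_n\to0$, and let $\mathcal T_n$ be the functional (1.1) with data $y^{\delta_n}$ and parameter $\alpha_n>0$. We call $(\sigma_n)\subset X$ a *regularizing sequence* if
$$
\mathcal T_n(\sigma_n)\le\inf_X\mathcal T_n+\alpha_n\varepsilon_n\quad\text{with }\varepsilon_n\to0
$$
and one of the following parameter choice rules holds:

* the *a priori* rule $\alpha_n\to0$ and $\delta_n^2/\alpha_n\to0$;
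* the discrepancy principle $\delta_n\le\|N(\sigma_n)-y^{\delta_n}\|_Y\le\tau\delta_n$ for a fixed $\tau>1$.

As $\mathcal T_n$ is $L^1$-continuous, exact minimizers over piecewise constant functions on sufficiently fine meshes are approximate minimizers in this sense.

We say that $\sigma^\dagger$ is *recovered* if every regularizing sequence converges to $\sigma^\dagger$ in $L^1(\Omega)$. The convergence then holds in every $L^p$ with $p<\infty$, and almost everywhere along a subsequence.

**Theorem 3.2 (Convergence).** *The energy $\mathcal E$ attains its minimum on $\mathcal Q$, and the following hold.*

(i) *Every regularizing sequence satisfies $\mathcal G(\sigma_n)\to\mathcal E_*$. It has a subsequence that $H$-converges to $F_*\sigma^\dagger$ for a minimizer $F$. Along this subsequence, with $\tilde\sigma=\sigma^\dagger\circ F^{-1}$,*
$$
\lim_{n\to\infty}\int_\Omega\frac{(\sigma_n-\tilde\sigma)^2}{\sigma_n\tilde\sigma}\,dx=2\,\mathcal D(F). \tag{3.4}
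$$

(ii) *Every minimizer arises in this way, for any given noisy data and any a priori parameter choice.*

(iii) *The conductivity $\sigma^\dagger$ is recovered if and only if the identity is the only minimizer.*

(iv) *If $\mathcal E_*<\mathcal G(\sigma^\dagger)$, then no subsequence of any regularizing sequence converges to $\sigma^\dagger$, even weakly.*

*Proof.* Proposition 3.1(ii) gives $\inf_X\mathcal T_n\le\frac12\delta_n^2+\alpha_n\mathcal E_*$. Therefore
$$
\tfrac12\|N(\sigma_n)-y^{\delta_n}\|_Y^2+\alpha_n\mathcal G(\sigma_n)\le\tfrac12\delta_n^2+\alpha_n(\mathcal E_*+\varepsilon_n). \tag{3.5}
$$
Under either parameter choice, it follows that $N(\sigma_n)\to y^\dagger$ and $\limsup\mathcal G(\sigma_n)\le\mathcal E_*$.

Apply Proposition 3.1(i) to an arbitrary subsequence. It yields $F\in\mathcal Q$ with $\mathcal E(F)\le\lim\mathcal G(\sigma_n)\le\mathcal E_*$, so $F$ is a minimizer and (3.2) holds. The integrand in (3.4) equals $\sigma_n/\tilde\sigma+\tilde\sigma/\sigma_n-2$ and converges weakly to $2(K_F-1)\circ F^{-1}$. This proves existence and (i).

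By (i), $\alpha_n^{-1}\inf_X\mathcal T_n\to\mathcal E_*$ under the a priori rule. Given a minimizer $F$, select from the sequence in Proposition 3.1(ii) a subsequence with $\|N(\sigma_n)-y^\dagger\|_Y^2=o(\alpha_n)$. Then $\alpha_n^{-1}\mathcal T_n(\sigma_n)\to\mathcal E_*$, which proves (ii).

If the identity is the only minimizer, (3.4) shows that $\sigma^\dagger$ is recovered. If $F\ne\mathrm{id}$ is a minimizer, then $F_*\sigma^\dagger$ is not scalar. By (H4), the sequence from (ii) does not converge to $\sigma^\dagger$ in $L^1$. This proves (iii).

Finally, (iv) follows from (i) and the weak lower semicontinuity of $\mathcal G$. ∎

In case (iv) we say that $\sigma^\dagger$ is *missed*. No other parameter choice can repair this: for exact data, (3.5) gives $\mathcal G(\sigma_n)\le\mathcal E_*+\varepsilon_n$ for all $\alpha_n>0$. The theorem also holds if the minimization is restricted to $V$-valued conductivities, because the sequences in Proposition 3.1(ii) are $V$-valued.

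For two materials, the box constraint alone is enough.

**Corollary 3.3 (Two materials).** *Let $\sigma^\dagger$ be any measurable function with values in $\{u_-,u_+\}$. If $\sigma_n\in X$ and $N(\sigma_n)\to N(\sigma^\dagger)$, then $\sigma_n\to\sigma^\dagger$ in $L^p(\Omega)$ for all $p<\infty$.*

*Proof.* Here $K_{\sigma^\dagger}=1$, so $\mathcal Q=\{\mathrm{id}\}$. Since $\sigma^\dagger+u_-u_+/\sigma^\dagger=u_-+u_+$, the inequalities (3.3) force $m=\sigma^\dagger$ and $r=1/\sigma^\dagger$ for all subsequential limits. Hence $\int_\Omega(\sigma_n/\sigma^\dagger+\sigma^\dagger/\sigma_n-2)\to0$. ∎

## 4 Strong convergence

We now reduce the nonlinear condition in Theorem 3.2(iii) to a linear one. Let
$$
\Omega_0:=\{u_-<\sigma^\dagger<u_+\},\qquad\Psi:=\{\psi\in H^1_0(\Omega;\mathbb C):\bar\partial\psi=0\text{ a.e. on }\Omega\setminus\Omega_0\}.
$$
Elements of $\Psi$ are extended by zero to $\mathbb C$. For a weight $\omega\ge0$ on $\Omega_0$, consider the condition
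$$
\Big|\operatorname{Re}\int_\Omega g(\sigma^\dagger)\,\partial\psi\,dx\Big|\le\int_{\Omega_0}\omega\,|\bar\partial\psi|\,dx\qquad\text{for all }\psi\in\Psi. \tag{C$_\omega$}
$$
The left side measures the first-order gain from changing areas, since $2\operatorname{Re}\partial\psi=\operatorname{div}\psi$. The right side measures the first-order cost of anisotropy. The condition plays a role similar to that of the Hamilton–Krushkal condition for extremal quasiconformal maps [20].

We use the two weights
$$
\kappa^\dagger:=\kappa(\sigma^\dagger),\qquad w:=g(\sigma^\dagger)+c_0,\qquad\text{where }c_0:=\operatorname*{ess\,inf}_{\Omega_0}c(\sigma^\dagger).
$$
If $\Omega_0$ is a null set, we put $c_0=0$. Thus $w>0$ on $\Omega$ and $w\le\kappa^\dagger$ on $\Omega_0$.

We call $\sigma^\dagger$ *regular* if $\Omega_0$ is, up to a null set, an open set with Lipschitz boundary on which $\sigma^\dagger$ stays away from $u_\pm$. For finite $V$, only the condition on the boundary is a restriction.

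**Theorem 4.1.**

(i) *If $(\mathrm C_w)$ holds, then $\sigma^\dagger$ is recovered.*

(ii) *If $\sigma^\dagger$ is regular and $(\mathrm C_{\kappa^\dagger})$ fails, then $\sigma^\dagger$ is missed.*

(iii) *Let $\sigma^\dagger$ be regular. In case (Q), assume also that it takes at most one intermediate value, as is automatic for three materials. Then $\sigma^\dagger$ is recovered if $(\mathrm C_{\kappa^\dagger})$ holds and is missed otherwise.*

The proof of (ii) rests on the first variation of $\mathcal E$.

**Lemma 4.2.** *Let $\psi$ be Lipschitz with compact support in $\Omega$. Assume that $\sigma^\dagger$ takes values in a compact subset of $(u_-,u_+)$ almost everywhere on $\{\bar\partial\psi\ne0\}$. If $\psi$ violates the inequality in $(\mathrm C_{\kappa^\dagger})$, then $\sigma^\dagger$ is missed.*

*Proof.* For small $t>0$, the map $F_t=\mathrm{id}+t\psi$ is a bi-Lipschitz deformation. Uniformly almost everywhere,
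$$
J_{F_t}=1+2t\operatorname{Re}\partial\psi+O(t^2),\qquad K_{F_t}=1+2t|\bar\partial\psi|+O(t^2).
$$
Moreover, $K_{F_t}=1$ where $\bar\partial\psi=0$, and hence $F_t\in\mathcal Q$. Since $\varphi$ is uniformly Lipschitz in $K$, Lemma 2.1(iii) and dominated convergence give
$$
\mathcal E(F_t)=\mathcal G(\sigma^\dagger)+2t\Big(\operatorname{Re}\int_\Omega g(\sigma^\dagger)\,\partial\psi+\int_{\Omega_0}\kappa^\dagger|\bar\partial\psi|\Big)+o(t).
$$
The expression in parentheses is negative for $\psi$ or for $-\psi$. ∎

We also need the Cauchy and Beurling transforms [3, Chapter 4],
$$
\mathcal Cf(\zeta)=\frac1\pi\int\frac{f(z)}{\zeta-z}\,dx,\qquad\mathcal Bf(\zeta)=-\frac1\pi\,\mathrm{p.v.}\!\int\frac{f(z)}{(\zeta-z)^2}\,dx\qquad(z=x_1+ix_2).
$$
They satisfy $\bar\partial\mathcal Cf=f$ and $\partial\mathcal Cf=\mathcal Bf$. The operator $\mathcal B$ is an isometry of $L^2(\mathbb C)$, and its norm on $L^p(\mathbb C)$ is at most $C_{\mathcal B}\,p$ for $p\ge2$. Since its kernel is even,
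$$
\int f\,\partial\psi=\int(\mathcal Bf)\,\bar\partial\psi\qquad\text{for }f\in L^2(\mathbb C),\ \psi\in H_0^1(\Omega;\mathbb C). \tag{4.1}
$$

*Proof of Theorem 4.1.* (i) Let $F\in\mathcal Q$ and $\psi=F-\mathrm{id}$. Outside $\Omega_0$ we have $K_F=1$, so $\psi\in\Psi$. By Lemma 2.1(iii), almost everywhere in $\Omega$,
$$
\varphi(\sigma^\dagger,K_F)J_F\ge g(\sigma^\dagger)J_F+w\,(K_F-1)J_F=w\,|DF|^2-c_0J_F .
$$
Using $\int_\Omega J_F=|\Omega|$, we obtain
$$
\mathcal E(F)-\mathcal E(\mathrm{id})\ge\int_\Omega w\,(|DF|-1)^2+2\int_\Omega w\,(|DF|-1).
$$
Now $|DF|-1\ge\operatorname{Re}\partial\psi+|\bar\partial\psi|$ and $\int_\Omega\partial\psi=0$. Hence $(\mathrm C_w)$ gives
$$
\int_\Omega w\,(|DF|-1)\ge\operatorname{Re}\int_\Omega g(\sigma^\dagger)\,\partial\psi+\int_{\Omega_0}w\,|\bar\partial\psi|\ge0 .
$$
Every minimizer therefore has $|DF|=1$ almost everywhere. Then $\mathcal D(F)=\int_\Omega(|DF|^2-1)=0$, so $F=\mathrm{id}$. The claim follows from Theorem 3.2(iii).

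(ii) By Lemma 4.2, it suffices to approximate each $\psi\in\Psi$ in $H^1$ by functions in $C_c^\infty(\Omega)$ whose $\bar\partial$-derivative is supported in $\Omega_0$.

Since $\Omega_0$ has Lipschitz boundary, $\mathbb C\setminus\overline{\Omega_0}$ has finitely many components. Their closures are disjoint and cover $\mathbb C\setminus\Omega_0$. Let $R_0\supset\mathbb C\setminus\Omega$ be the closure of the unbounded component, and let $R_1$ be the union of the other closures. The function $\psi$ is holomorphic in the unbounded component and vanishes near infinity, so it vanishes almost everywhere on $R_0$.

Choose $\chi\in C_c^\infty(\mathbb C\setminus R_0)$ equal to $1$ near $R_1$. Then $(1-\chi)\psi$ vanishes almost everywhere outside $\Omega_0$. It thus belongs to $H^1_0(\Omega_0)$ and is a limit of functions in $C_c^\infty(\Omega_0)$.

For the remaining part, take $\mu_k\in C_c^\infty(\Omega_0)$ with $\mu_k\to\bar\partial\psi$ in $L^2$. Then $\chi\,\mathcal C\mu_k\to\chi\psi$ in $H^1$. The derivative $\bar\partial(\chi\,\mathcal C\mu_k)=\chi\mu_k+(\bar\partial\chi)\,\mathcal C\mu_k$ is supported in $\Omega_0$, as required.

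(iii) In these cases $c(\sigma^\dagger)$ is constant on $\Omega_0$, so $w=\kappa^\dagger$ there. ∎

For the $L^2$ penalty, $\kappa(v)=v^2+u_-v$ and $c_0\ge\frac32u_-^2$, so that $w\le\kappa^\dagger\le3w$. The conditions in (i) and (ii) then differ by at most a factor of three.

By (4.1), condition $(\mathrm C_w)$ holds whenever there is a constant $g_0$ with
$$
\big|\mathcal B\big[(g(\sigma^\dagger)-g_0)\mathbf 1_\Omega\big]\big|\le w\quad\text{a.e. on }\Omega_0 . \tag{4.2}
$$
This covers compactly supported perturbations of a constant that are small in a Hölder norm. It also covers finitely many $C^{1,\gamma}$ inclusions of sufficiently low contrast, because $\mathcal B\mathbf 1_Z$ is bounded for a bounded $C^{1,\gamma}$ domain $Z$ [18].

## 5 Structure of limits

By Theorem 3.2, reconstructions asymptotically consist of a homeomorphic copy $\sigma^\dagger\circ F^{-1}$ of the true image together with oscillations whose size is given by (3.4). At low contrast both effects are very small, whatever the geometry.

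Assume $|\Omega_0|>0$, and define the contrast
$$
\eta:=\frac{\operatorname{ess\,sup}g(\sigma^\dagger)-\operatorname{ess\,inf}g(\sigma^\dagger)}{\kappa_0},\qquad\kappa_0:=\operatorname*{ess\,inf}_{\Omega_0}\kappa^\dagger .
$$
In case (Q), we have $\eta\le(u_+^2-u_-^2)/(4u_-^2)$.

**Theorem 5.1.** *There are absolute constants $c_1,\eta_0>0$ such that for every measurable $\sigma^\dagger:\Omega\to V$ with $0<\eta\le\eta_0$, every minimizer $F$ of $\mathcal E$ satisfies*
$$
\|DF-I\|_{L^2}^2\le\mathcal D(F)\le|\Omega|\,e^{-c_1/\eta}.
$$
*If in addition $\sigma^\dagger\in BV(\Omega)$, then every regularizing sequence satisfies*
$$
\limsup_{n\to\infty}\|\sigma_n-\sigma^\dagger\|_{L^1}\le C(\Omega,u_+)\,\big(1+|D\sigma^\dagger|(\Omega)\big)\,e^{-c_1/(4\eta)} .
$$

*Proof.* Write $\psi=F-\mathrm{id}$ and $\mathcal D=\mathcal D(F)$. We have $|DF|\ge2|\bar\partial\psi|$ and $|DF|^2-1\ge2\operatorname{Re}\partial\psi+2|\bar\partial\psi|$. Hence
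$$
\mathcal D\ge4\|\bar\partial\psi\|_{L^2}^2\ge\|D\psi\|_{L^2}^2,\qquad\mathcal D\ge2\|\bar\partial\psi\|_{L^1}. \tag{5.1}
$$
Let $f=\kappa_0^{-1}\big(g(\sigma^\dagger)-\operatorname{ess\,inf}g(\sigma^\dagger)\big)\mathbf 1_\Omega$, so that $0\le f\le\eta$. From $\mathcal E(F)\le\mathcal E(\mathrm{id})$ and Lemma 2.1(iii), we get $\mathcal D\le\int f(1-J_F)$. Also, $1-J_F\le-2\operatorname{Re}\partial\psi+|\bar\partial\psi|^2$.

Set $\rho^2=\int_{\{|\mathcal Bf|>1/4\}}|\mathcal Bf|^2$. Then (4.1) and (5.1) yield
$$
\mathcal D\le2\int|\mathcal Bf|\,|\bar\partial\psi|+\eta\|\bar\partial\psi\|_{L^2}^2\le\tfrac14\mathcal D+\rho\,\mathcal D^{1/2}+\tfrac\eta4\mathcal D .
$$
For $\eta\le1$, this gives $\mathcal D\le4\rho^2$. Choose $p=(4eC_{\mathcal B}\eta)^{-1}$, which is at least $2$ for small $\eta$. Then
$$
\rho^2\le4^{p-2}(C_{\mathcal B}\,p\,\eta)^p|\Omega|=\tfrac1{16}e^{-p}|\Omega|,
$$
which proves the first claim.

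For the second claim, let $\sigma_\epsilon$ be a mollification at scale $\epsilon$ of the zero extension of $\sigma^\dagger$. It has Lipschitz constant at most $C/\epsilon$ and satisfies $\|\sigma_\epsilon-\sigma^\dagger\|_{L^1}\le C\epsilon(1+|D\sigma^\dagger|(\Omega))$. Inserting $\sigma_\epsilon$ and $\sigma_\epsilon\circ F$, we find
$$
\|\sigma^\dagger\circ F^{-1}-\sigma^\dagger\|_{L^1}=\int_\Omega|\sigma^\dagger-\sigma^\dagger\circ F|\,J_F\le2\|\sigma_\epsilon-\sigma^\dagger\|_{L^1}+\frac C\epsilon\|\psi\|_{L^1}+2u_+\|J_F-1\|_{L^1}.
$$
By (5.1), both $\|\psi\|_{L^1}$ and $\|J_F-1\|_{L^1}$ are at most $C\mathcal D^{1/2}$. Take $\epsilon=e^{-c_1/(4\eta)}$ and apply (3.4) along a subsequence that realizes the upper limit. ∎

## 6 Examples and counterexamples

We begin with the configuration of background, tissue and tumor that serves as the test case in [5]. Let $Z$ be either $\Omega$ or a simply connected Lipschitz domain compactly contained in $\Omega$. Let $B$ be a disc compactly contained in $Z$.

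**Theorem 6.1 (Discs).** *Consider case (Q), and let $u,v\in V$ with $v$ intermediate. Let $\sigma^\dagger$ equal $u$ on $B$, $v$ on $Z\setminus B$, and $u_-$ elsewhere. Then $\sigma^\dagger$ is recovered if*
$$
u^2\le v^2+(v+u_-)(v+v'), \tag{6.1}
$$
*and it is missed otherwise.*

*Proof.* We may assume $B=\{|z|<\rho\}$. With $\Delta=g(u)-g(v)$, condition (6.1) reads $\Delta\le\kappa(v)$.

Every $\psi\in\Psi$ is holomorphic on the connected set $\mathbb C\setminus\overline Z$ and hence vanishes there. Thus $\int g(\sigma^\dagger)\,\partial\psi=\Delta\int_B\partial\psi$. The function $\mathcal B\mathbf 1_B$ is zero on $B$ and equals $-\rho^2/z^2$ outside $B$. By (4.1),
$$
\Big|\int g(\sigma^\dagger)\,\partial\psi\Big|\le|\Delta|\int_{Z\setminus B}|\bar\partial\psi| .
$$
If $u\le v$, then $|\Delta|\le g(v)\le w$ on $Z\setminus B$. If $u>v$, then $c_0=c(v)$, so $w=\kappa(v)$ on $Z\setminus B$. In both cases, (6.1) implies $(\mathrm C_w)$.

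Conversely, let $\psi(z)=z\,q(|z|)$, where $q=1$ on $[0,\rho]$, $q=0$ on $[\rho+\epsilon,\infty)$, and $q$ is affine in between. Then $\int g(\sigma^\dagger)\,\partial\psi=\Delta\pi\rho^2$, while
$$
\int|\bar\partial\psi|=\pi\int_\rho^{\rho+\epsilon}s^2|q'(s)|\,ds\to\pi\rho^2\qquad\text{as }\epsilon\to0 .
$$
If $\Delta>\kappa(v)$, Lemma 4.2 applies for small $\epsilon$. ∎

For three materials with $v=u_2$ and $u=u_3$, condition (6.1) becomes
$$
u_3\le u_1+2u_2 .
$$
For the $L^2$ penalty, it becomes $u^2\le3v^2+2u_-v$. Neither threshold depends on the domain or on the size and position of the disc.

Above the threshold, every minimizer shrinks the disc. Indeed, $F$ is the identity outside $Z$, so $0>\mathcal E(F)-\mathcal E(\mathrm{id})\ge\Delta\,(|F(B)|-|B|)$. In this nested geometry, a different choice of the heights of the vertices of $g$ removes the defect entirely.

**Proposition 6.2.** *Let $V=\{u_1,u_2,u_3\}$, and consider case (R) with $\beta=u_2u_3$. Let $\sigma^\dagger$ equal $u_1$ outside $Z$ and be any measurable function with values in $\{u_2,u_3\}$ on $Z$. Then $\sigma^\dagger$ is recovered.*

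*Proof.* Every $\psi\in\Psi$ vanishes outside $\overline Z$, and $g(u_2)=g(u_3)$. Hence the left side of $(\mathrm C_w)$ is zero. ∎

We turn to corners, where the obstruction is the unboundedness of the Beurling transform.

**Lemma 6.3.** *Let $O\subset\Omega$ be open and let $f\in L^\infty(\Omega)$ be real. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $z_0$, with $\operatorname{supp}\nabla\chi\subset O$. Assume that $\mathcal B(\chi f)$ is essentially unbounded on $O\cap B$ for every disc $B$ centered at $z_0$. Then for every $L>0$ there is a smooth $\psi$ with $\operatorname{supp}\psi\subset\operatorname{supp}\chi$ and $\operatorname{supp}\bar\partial\psi\subset O$ such that*
$$
\operatorname{Re}\int f\,\partial\psi<-L\int|\bar\partial\psi| .
$$

*Proof.* Fix $B$ such that $\chi=1$ on the concentric disc of twice the radius. For $\mu\in C_c^\infty(O\cap B)$ with $\|\mu\|_{L^1}=1$, set $\psi=\chi\,\mathcal C\mu$. On $\operatorname{supp}\nabla\chi$, the function $\mathcal C\mu$ is bounded independently of $\mu$. Hence, uniformly in $\mu$,
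$$
\int|\bar\partial\psi|=O(1),\qquad\int f\,\partial\psi=\int\mu\,\mathcal B(\chi f)+O(1).
$$
By assumption, the real part of the last integral can be made arbitrarily negative. ∎

Suppose that $k$ arcs of class $C^1$ leave $z_0\in\Omega$ in distinct directions $\theta_1,\dots,\theta_k$ and divide a small disc into $k$ sectors. Suppose that $f$ is constant on each sector and has nonzero jumps $j_1,\dots,j_k$ across the arcs. We speak of a *corner* if $k=2$ and the angle is not $\pi$, and of a *triple junction* if $k=3$. We claim that in both situations the unboundedness assumption of Lemma 6.3 holds whenever $O$ contains one of the sectors.

Take $z_0=0$, and let $\zeta\to0$ in a closed cone that lies in this sector near $0$ and contains none of the directions $\theta_i$. Then $f$ is constant on a disc around $\zeta$ whose radius is comparable to $|\zeta|$. The region $|z|<2|\zeta|$ therefore contributes $O(1)$ to $\mathcal B(\chi f)(\zeta)$. On the remaining region, replacing the kernel by $z^{-2}$ causes an error $O(1)$. With $f_0(\theta)=\lim_{r\to0}f(re^{i\theta})$, we obtain
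$$
\mathcal B(\chi f)(\zeta)=-\frac1\pi\Big(\int_0^{2\pi}f_0(\theta)e^{-2i\theta}\,d\theta+o(1)\Big)\log\frac1{|\zeta|}. \tag{6.2}
$$
The integral is a nonzero multiple of $\sum_lj_le^{-2i\theta_l}$, where $\sum_lj_l=0$. At a corner, this sum is nonzero. If it vanished at a triple junction, the three points $e^{-2i\theta_l}$ of the unit circle would be collinear. Two of them would then coincide, and hence all three. This is impossible for three distinct directions, which proves the claim.

**Theorem 6.4 (Corners and junctions).** *Let $\sigma^\dagger$ take values in a compact subset of $(u_-,u_+)$ on an open set $O\subset\Omega$. Assume that $g(\sigma^\dagger)$ has a corner or a triple junction at $z_0$. Assume also that $O$ contains one of the sectors at $z_0$ and a Jordan curve around $z_0$. Then $\sigma^\dagger$ is missed.*

*Proof.* Mollifying the indicator function of the interior of the curve gives a cutoff $\chi$ as in Lemma 6.3. Apply that lemma with $f=g(\sigma^\dagger)$ and $L=\|\kappa^\dagger\|_{L^\infty(\Omega_0)}$, and then apply Lemma 4.2. ∎

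In particular, the multi-bang penalty of [5] misses every polygonal inclusion inside an intermediate material, however small the contrast. For the $L^2$ penalty, no discontinuity is needed.

**Corollary 6.5.** *Consider case (Q) with $V=[u_-,u_+]$. The missed conductivities contain an open dense subset of $\{\sigma\in C(\overline\Omega):u_-<\sigma<u_+\}$.*

*Proof.* Apply Lemma 6.3 with $O=\Omega$ to the indicator function of a triangle. This gives $\psi_k\in C_c^\infty(\Omega)$ with $\|\bar\partial\psi_k\|_{L^1}=1$ and $\|\operatorname{Re}\partial\psi_k\|_{L^1}\to\infty$, an instance of Ornstein's non-inequality [19].

By the Banach–Steinhaus theorem, $\sup_k|\int f\operatorname{Re}\partial\psi_k|=\infty$ for a dense set of $f\in C(\overline\Omega)$. Writing $f=(\sigma^\dagger)^2/2$, we see that for a dense set of $\sigma^\dagger$, some $\psi_k$ violates $(\mathrm C_{\kappa^\dagger})$. This property is open in $\sigma^\dagger$, and Lemma 4.2 applies. ∎

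Proposition 6.2 might suggest that a better pointwise penalty could succeed in all cases. Our last result rules this out.

**Theorem 6.6 (Necessity of spatial regularization).** *Let $u_1<u_2<u_3$ be any three values in $V$, and let $Z_1,Z_3\subset\Omega$ be disjoint closed triangles. Let $\sigma^\dagger$ equal $u_1$ on $Z_1$, $u_3$ on $Z_3$, and $u_2$ elsewhere.*

(i) *There are conductivities $\tau_k$ with values in $\{u_1,u_2,u_3\}$ and exactly the same volume fractions as $\sigma^\dagger$ such that*
$$
N(\tau_k)\to N(\sigma^\dagger)\qquad\text{and}\qquad\inf_k\|\tau_k-\sigma^\dagger\|_{L^1}>0 .
$$

(ii) *Let $\mathcal R:X\to[0,\infty]$ be $L^1$-lower semicontinuous, finite at $\sigma^\dagger$, and dependent only on the distribution of values of its argument. Then $\sigma^\dagger$ is not recovered by (1.1) with $\mathcal R$ in place of $\mathcal G$. A regularizing sequence that does not converge to $\sigma^\dagger$ exists for exact data and every choice $\alpha_n\to0$.*

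*Proof.* (i) We apply Section 3 with $V=\{u_1,u_2,u_3\}$. A probability measure on this set is determined by the integrals of $t$ and $1/t$. Solving the corresponding linear system shows that the measure with moments $(u_2K,K/u_2)$ has mass $\gamma_i(K-1)$ at $u_i$ for $i=1,3$, where
$$
\gamma_1=\frac{u_1(u_2+u_3)}{(u_2-u_1)(u_3-u_1)},\qquad\gamma_3=\frac{u_3(u_1+u_2)}{(u_3-u_2)(u_3-u_1)} .
$$
For $F\in\mathcal Q$, let $\tau_k$ be the sequence from Proposition 3.1(ii). By (3.2), it satisfies
$$
|\{\tau_k=u_i\}|\to|F(Z_i)|+\gamma_i\,\mathcal D(F),\qquad i=1,3. \tag{6.3}
$$
We construct $F\ne\mathrm{id}$ for which these limits equal $|Z_i|$.

Let $O=\Omega\setminus(Z_1\cup Z_3)$ and $L=2(\gamma_1+\gamma_3)$. For $i=1,3$, apply Lemma 6.3 to $f=\mathbf 1_{Z_i}$ at a vertex of $Z_i$, with a cutoff equal to $1$ near $Z_i$. This gives fields $\psi_1,\psi_3$ supported in small disjoint neighborhoods of the triangles. Choose a third field $0\ne\psi_2\in C_c^\infty(O)$ whose support is disjoint from both. Then
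$$
\begin{aligned}
d_i(t)&:=\mathcal D(\mathrm{id}+t\psi_i)=2t\int|\bar\partial\psi_i|+O(t^2),&&i=1,2,3,\\
l_i(t)&:=|Z_i|-|(\mathrm{id}+t\psi_i)(Z_i)|=-2t\operatorname{Re}\int_{Z_i}\partial\psi_i+O(t^2),&&i=1,3 .
\end{aligned}
$$
These functions are continuous and have positive slope at $0$. Moreover, $L\,d_i(t)\le l_i(t)$ for $i=1,3$ and small $t>0$.

For small $s>0$, choose $t_1,t_3$ with $l_i(t_i)=\gamma_is$. Then $d_1(t_1)+d_3(t_3)\le s/2$, so we can choose $t_2$ with $\sum_id_i(t_i)=s$. All $t_i$ can be taken of order $s$. For small $s$, the map $F=\mathrm{id}+\sum_it_i\psi_i$ therefore belongs to $\mathcal Q$. It satisfies $\mathcal D(F)=s$ and $|F(Z_i)|=|Z_i|-\gamma_is$.

The limits in (6.3) are thus $|Z_i|$. By changing $\tau_k$ on sets whose measure tends to zero, we make the volume fractions exact. By (H4), the $H$-limit is still $F_*\sigma^\dagger$, and so $N(\tau_k)\to y^\dagger$. This limit is not scalar, so no subsequence converges to $\sigma^\dagger$ in $L^1$. Discarding finitely many terms proves (i).

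(ii) Take any regularizing sequence $\sigma_n$ for exact data. If it does not converge to $\sigma^\dagger$, we are done. Otherwise, lower semicontinuity gives
$$
\alpha_n^{-1}\inf_X\mathcal T_n\ge\mathcal R(\sigma_n)-\varepsilon_n\ge\mathcal R(\sigma^\dagger)-o(1).
$$
Choose $k_n$ with $\|N(\tau_{k_n})-y^\dagger\|_Y^2=o(\alpha_n)$. Since $\mathcal R(\tau_{k_n})=\mathcal R(\sigma^\dagger)$, the sequence $\tau_{k_n}$ is also regularizing, and it stays away from $\sigma^\dagger$. ∎

Part (ii) covers all nonnegative lower semicontinuous integrands that are finite at the three values. It also covers the nonconvex constraint $\sigma\in V$ and constraints on the volume fractions. In contrast, total variation regularization does recover this $\sigma^\dagger$ [21].

## 7 Conclusion

In planar impedance tomography, the pointwise penalties considered here select the cheapest quasiconformal deformation of the true conductivity. For two materials, the identity is the only admissible deformation, and no spatial regularization is needed. For three or more, convergence depends on contrast and geometry, and only a penalty that sees the spatial arrangement can recover all conductivities. In this sense, the total variation term proposed in [5] is needed exactly when $d\ge3$.

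Several questions remain open. For the penalty (Q) with several intermediate values, Theorem 3.2 is exact, but the two linear conditions in Theorem 4.1 differ, and we do not know whether $(\mathrm C_{\kappa^\dagger})$ is sufficient. We have not obtained rates in the noise level, which would call for a quantitative form of (N2). Finally, our arguments rely on (N2) and on conformal invariance, and so do not extend directly to three dimensions.
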